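# Instance-Optimal Exploration of $k$ out of the Top $m$ Arms: A Transition at $k\approx m^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed, on each individual instance, to find $k$ arms whose means are within $\epsilon$ of the top $m$ of $n$ arms. The benchmark is the best algorithm that is correct on all instances but may be tailored to the given one, up to the order of its arms. We define an explicit quantity $\Phi$ and give one algorithm that takes $\tilde O(\Phi)$ samples on every instance. For Gaussian arms and error probability $\delta=O(1/n)$, no tailored algorithm beats $\Phi$ by more than logarithmic factors times $\kappa=1+(k^3/(m^2\log\frac1\delta))^{1/4}$. The factor $\kappa$ can be dropped when $\epsilon=0$. When $\epsilon>0$ and $n\ge m^7$, every algorithm loses a factor $\Omega(\kappa)$ on some instance. This determines the optimal competitive ratio up to logarithms. In particular, PAC top-$k$ selection has no instance-optimal algorithm, and its optimal ratio is $\tilde\Theta(k^{1/4})$ for polynomially small $\delta$.

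## 1 INTRODUCTION

**Background.** When arms are numerous, it is often enough to find good arms rather than the best ones. Ren, Liu and Shroff [1] formalized this as quantile exploration (QE): return any $k$ arms that are nearly in the top $m$, or in the top $\rho$ fraction. They bounded the worst-case sample complexity. They also observed that algorithms which adapt to the gaps between arms do much better in practice.

This leaves two questions. How many samples does a given instance require? Can one algorithm achieve that number on all instances? Both are well understood for exact best-arm and top-$k$ identification, where the answer is unique. In QE, many answers are correct and most arms may never be sampled. We answer the second question for all $k$ and $m$. We answer the first up to logarithms when $\epsilon=0$ or $k\lesssim m^{2/3}$, and up to a further factor $\kappa$ otherwise.

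**Model and Notations:** There are $n$ arms with means $\mu_1\ge\dots\ge\mu_n$, presented in a uniformly random order. "Arm $i$" refers to rank $i$, and the algorithm sees only *positions*. Rewards are independent Gaussians of variance one. The guarantees of our finite-armed algorithm hold for all 1-sub-Gaussian rewards, including rewards in $[0,1]$.

Let $1\le k\le m<n$, $\epsilon\in[0,1]$, $\delta\in(0,1/3]$ and $L=\log(1/\delta)$. The letters $c,C$ denote positive universal constants that may change from line to line. We keep the problem names of [1].

**Problem 1 (Q-FU).** Return $k$ distinct arms with means at least $\mu_m-\epsilon$.

**Problem 2 (Q-IU).** New arms can be drawn, with independent means from an unknown CDF $\mathcal F$. Given $\rho\le1/2$, return $k$ distinct arms with means at least $\lambda_\rho-\epsilon$, where $\lambda_\rho=\sup\{y:\mathcal F(y)\le1-\rho\}$.

An algorithm is *$\delta$-correct* if, on every instance with real means, it returns a wrong answer with probability at most $\delta$. Its *cost* is the expected number of samples until it answers. We evaluate costs on instances with means in $[0,1]$. Let $\mathrm{OPT}(\mu)$ be the infimum of the cost on $\mu$ over all $\delta$-correct algorithms, and define $\mathrm{OPT}(\mathcal F)$ likewise. The *competitive ratio* of an algorithm is $\sup_\mu \mathrm{cost}(\mu)/\mathrm{OPT}(\mu)$. Put
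$$\kappa=1+\frac{k^{3/4}}{m^{1/2}L^{1/4}}\quad\text{if }\epsilon>0,\qquad \kappa=1\quad\text{if }\epsilon=0.$$

**The complexity measure.** For an interval $I=[y,z]$, define
$$H(I)=H(y,z)=\sum_{j=1}^n\operatorname{diam}(I\cup\{\mu_j\})^{-2}.$$
Roughly, this is the cost of screening every arm against $I$. For $I\subset I'$,
$$H(I')\le H(I)\le(|I'|/|I|)^2H(I').\tag{1}$$

*Finding arms.* Fix a threshold $x$, a side $\pm$, and $\lambda\ge1$. List the arms strictly on that side of $x$ by decreasing distance $\Delta_1\ge\Delta_2\ge\cdots$. Let $I_i$ be the interval between $x$ and the $i$-th listed mean. Define
$$V_i=\sum_{j\le i}\Delta_j^{-2},\qquad R_i=H(I_i)+\lambda V_i,$$
$$F^\pm(x,j,\lambda)=\min\Big\{T:\sum_i\min(1,T/R_i)\ge j\Big\},$$
with $\min\emptyset=\infty$. This measures the cost of finding $j$ arms on that side and verifying each with error $e^{-\lambda}$. Note that $V_i\le H(I_i)$ and that $R_i$ is nondecreasing in $i$. Write $F(x)=F^+(x,k,L)$.

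*Counting arms.* The next quantity measures the cost of certifying that fewer than $M$ means exceed $z$. For each $s\in\{1,\dots,M\}$ with $y_s:=\mu_{M-s+1}<z$, let
$$K_1(s)=F^-(z,\,n-M+s,\,L/s)\qquad(\text{only for }s\le L),$$
$$K_2(s)=\max\Big\{\frac LsH(y_s,z),\ \max_u\ \min\Big(1,\frac{uL}{s^2}\Big)H(W_u)\Big\}.$$
Here $W_u=[\mu_{M+u},\max(z,\mu_{M-u})]$, and $u$ ranges over the integers with $s\le u\le\min(M-1,n-M)$. Let $K(z,M)$ be the smallest of all the values $K_1(s)$ and $K_2(s)$. Finally,
$$\Phi(\mu)=\inf_x\ \max\Big\{F(x),\ \min\big(K(x+\epsilon,m),\,K(x,m+1)\big)\Big\}.\tag{2}$$

By (1), $F$ is nondecreasing in $x$ and $K$ is nonincreasing in $z$. A finite value in (2) requires $-1<x<1$. Then $R_i\ge n/4$, so $\Phi\ge1/4$. For $\epsilon>0$, the choice $x=\mu_m-\epsilon/2$, $s=1$ gives $\Phi\le8nL/\epsilon^2$.

## 2 RELATED WORKS

Table 1: Instance-wise results for Q-FU.

| PROBLEM | WORK | GUARANTEE |
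|---|---|---|
| $k=m=1$, $\epsilon=0$ | [7, 8] | $\mathrm{OPT}$ up to constants |
| $k=m$, $\epsilon=0$ | [9] | doubly logarithmic competitive ratio |
| $k=m$; $k\le m$ | [3]; [4] | upper bounds by a sum of inverse squared gaps |
| fixed instance, $\delta\to0$ | [10] | asymptotic optimality |
| all $k\le m$, $\delta=O(1/n)$ | **This paper** | competitive ratio $\tilde O(\kappa)$ |
| $\epsilon>0$, $n\ge m^7$ | **This paper** | every algorithm has ratio $\Omega(\kappa)$ |

Worst-case bounds for QE appear in [1, 4] and, for $k=1$, in [2, 5]. The instance-dependent bounds of Kalyanakrishnan et al. [3] and of Roy Chaudhuri and Kalyanakrishnan [4] sum over all arms, and can exceed $\Phi$ polynomially. For example, if all means are equal, they are at least of order $nL/\epsilon^2$, whereas $\Phi=O((k+n/m)L/\epsilon^2)$.

Chen and Li [6] proposed the benchmark $\mathrm{OPT}$ for best-arm identification. Their gap-entropy conjecture was proved by Aronow, Kallus and Lopatto [7] and by Yao, Zhao and Zhou [8]. Chen, Li and Qiao [9] treated exact top-$k$ selection. In those special cases, their logarithmic factors are sharper than ours. Degenne and Koolen [10] allow many correct answers, but their limit $\delta\to0$ hides the cost of search. Katz-Samuels and Jamieson [11] bound that cost for finding an $\epsilon$-good arm without verification, and for finding arms above a known threshold.

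We borrow several ideas. Lower bounds by swapping arms appear in [11, 12], and searching before verifying appears in [13]. Lee and Valiant [14] estimate the fraction of biased coins when the gap is known. Our counting test uses the telescoping idea of multilevel Monte Carlo [15]. Our tailored algorithm is a collision test, in the spirit of [16]. Instance optimality up to relabeling has also been studied in other query models, for example in [17].

## 3 LOWER BOUND ANALYSIS

The first bound holds on every instance, even for algorithms that know the means up to order. Throughout, $c_0$ is a small universal constant.

**Theorem 1 (Instance-wise lower bound for Q-FU).** *Let $\delta\le c_0/n$. Suppose a $\delta$-correct algorithm never takes more than $t$ samples, and answers on $\mu$ with probability at least $0.9$. Then*
$$t\ge\frac{c\,\Phi(\mu)}{\kappa\log^4(2n)}.$$
*By Markov's inequality, the same bound holds for $\mathrm{OPT}(\mu)$.*

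*Proof Sketch.* Take $x$ with $F(x)$ just below $\Phi$. A much cheaper algorithm returns some arm that it has not verified to be above $x$, and we lower that arm. We also raise enough other arms to make it a wrong answer. Arms close to the counting threshold can be raised directly. Others are hidden by giving them the means of existing good arms.

This creates duplicate means, which a tailored algorithm might notice. We show that one of three things happens. The good means are too close to resolve, or the returned arm can be lowered so far that no raising is needed, or the algorithm examines only an $O(k/(\kappa m))$ fraction of the good arms and sees too few duplicates. The full proof is in Sections 7 and 8. $\square$

The second bound shows that the factor $\kappa$ is real.

**Theorem 2 (Lower bound on the competitive ratio).** *Let $\epsilon\in(0,1/3]$, $\delta\le c_0$ and $n\ge m^7$. For every $\delta$-correct algorithm there is $\mu\in[0,1]^n$ on which its cost is at least $c\,\kappa\,\mathrm{OPT}(\mu)$.*

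*Proof Sketch.* Give $m-s$ arms random means in $[2\epsilon,3\epsilon]$, and give the others mean zero. An algorithm must either find $k$ nonzero arms or certify that fewer than $m$ exist. These tasks require screening fractions $k/m$ and $mL/s^2$ of the arms, respectively. A tailored algorithm can instead check that every nonzero mean it sees is on its list and that none appears twice. For this, a fraction $\sqrt{L/s}$ suffices. Take $s\approx m\sqrt{L/k}$. The full proof is in Section 9. $\square$

**Remark:** The condition on $\delta$ in Theorem 1 cannot be improved in general beyond its constant. If $k=1$, $m=n-1$, $\epsilon=0$ and $\delta=1/n$, then returning a random arm is $\delta$-correct at no cost, although $\Phi$ may be infinite.

## 4 ALGORITHMS FOR THE Q-FU PROBLEM

The algorithm doubles a budget $T$. For each $T$, let $b=C_0\log(2nT)$, with $C_0$ a large constant, and let $B=b^9T$. Every call below uses fresh samples.

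**Survey$(z)$.** An arm is classified in rounds $r=0,\dots,\lceil\log_2(nT)\rceil+3$. In round $r$ it receives $\lceil16b4^r\rceil$ new samples. It *leaves high* if their average exceeds $z+2^{-r}$, and *leaves low* if their average is below $z-2^{-r}$. Otherwise it remains.

Give the arms independent uniform priorities in $[0,1]$. For each $r$, visit the arms by increasing priority and bring each through round $r$, reusing its earlier rounds, until $B$ samples have been spent. For the analysis, we regard the samples of all arms and rounds as drawn in advance.

**Find$^\pm(z,j,\lambda)$.** Run Survey$(z)$. Among the arms seen to leave on the side $\pm$, choose $j$ with the earliest leaving rounds. Sample each chosen arm $\lceil32(\lambda+b)4^r\rceil$ more times, where $r$ is its leaving round. Return the chosen arms if each new average is at least $2^{-r}/4$ beyond $z$ on that side. Otherwise fail. Fail without these extra samples if there are too few arms, or if more than $B$ extra samples would be needed.

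**Lemma 3 (Theoretical performance of Find).** *On any instance and for any $s\ge1$, the probability that Find returns a set with at least $s$ arms not strictly on the required side is at most $e^{-s(\lambda+b)}$. If $\mu\in[0,1]^n$, $z\in[-1,2]$ and $F^\pm(z,j,\lambda)\le T$, it fails with probability at most $b^{-2}$.*

**Count$(z,M)$.** Accept if Find$^-(z,n-M+s,L/s)$ succeeds for some power of two $s\le\min(M,L)$. Otherwise run Survey$(z)$ and apply the following test.

Let $D_r^+,D_r^-,D_r^0$ be the sets of arms, among all $n$, that would leave high in round $r$, leave low in round $r$, or remain after round $r$. Consider each $r$ and each $p\in\{1,\frac12,\frac14,\dots\}\cap[\frac1n,1]$ such that all arms of priority at most $p$ were brought through round $r$. For each of the three sets, we then know the number $X$ of its members with priority at most $p$. Call a size $d$ *compatible* with this observation if
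$$|X/p-d|\le2(\sqrt{da}+a),\qquad a=\mathbf 1\{p<1\}\,(L+b)/p.\tag{3}$$
Consider all nonnegative real arrays $(d_r^+,d_r^-,d_r^0)$ that are compatible with every observation and satisfy
$$d_r^++d_r^-+d_r^0=d_{r-1}^0,\qquad d_{-1}^0=n.$$
Accept if all of them have $\sum_rd_r^->n-M+L/4$. This is a linear program, because (3) confines $d$ to an interval.

**Lemma 4 (Theoretical performance of Count).** *If at least $M$ means exceed $z$, Count accepts with probability at most $Cb^2e^{-b}\delta$. If $\mu\in[0,1]^n$, $z\in[-1,2]$ and $K(z,M)\le T/4$, it accepts with probability at least $1-b^{-2}$.*

Lemmas 3 and 4 are proved in Sections 10 and 11.

> **Algorithm 1** Bisect-Q-FU
>
> For $T=1,2,4,\dots$, start from the interval $[-1,1]$ and repeat $\lceil b\rceil$ times:
> 1. Let $x$ be the midpoint, and run Find$^+(x,k,L)$.
> 2. If it fails, keep the left half of the interval.
> 3. Otherwise run Count$(x+\epsilon,m)$ and Count$(x,m+1)$. If either accepts, return the $k$ arms found. If neither does, keep the right half.

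**Theorem 5 (Theoretical performance of Bisect-Q-FU).** *Algorithm 1 is $(\delta/2)$-correct. Its cost on every $\mu\in[0,1]^n$ is $O(\Phi\log^{12}(2+n\Phi))$.*

*Proof. Correctness:* Suppose the returned arms exceed $x$. If fewer than $m$ means exceed $x+\epsilon$, then $x\ge\mu_m-\epsilon$. If fewer than $m+1$ means exceed $x$, the returned arms are in the top $m$. By Lemmas 3 and 4, the total error probability is at most $\sum_TCb^3e^{-b}\delta\le\delta/2$.

*Sample Complexity:* Let $T\ge16\Phi$. Choose $x^*$ at which the maximum in (2) is at most $T/8$, and put $g=(8nT)^{-1/2}$.

We claim that $F(x^*+g)\le T$. At $x^*$, arms with $R_i>2nT$ contribute at most $1/16$ to the defining sum at budget $T/8$. All other arms have $\Delta_i\ge2g$, so moving to $x^*+g$ multiplies their $R_i$ by at most $4$. Let $j_0$ be the number with $R_i\le T/4$ before the move. If $j_0\ge k$, the claim holds. Otherwise the new sum at budget $T$ is at least $j_0+2(k-j_0-1/16)\ge k$.

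So, with probability at least $3/4$, every Find at a point $x\le x^*+g$ succeeds, and one of the two Counts accepts at every point $x\ge x^*$ where they are run. The interval then contains $[x^*,x^*+g]$ until the algorithm returns. Since $2^{1-b}<g$, it returns in this stage. A stage costs $O(b^{12}T)$, and summing over stages gives the bound. $\square$

Theorems 1, 2 and 5 together give the main result.

**Corollary 6 (Optimal competitive ratio).** *Let $\delta\le c_0/n$. On every $\mu\in[0,1]^n$, Algorithm 1 has cost at most $\kappa\,\mathrm{OPT}(\mu)\,\mathrm{polylog}(n\Phi)$. If also $\epsilon\in(0,1/3]$ and $n\ge m^7$, the optimal competitive ratio lies between $c\kappa$ and $\kappa\,\mathrm{polylog}(nL/\epsilon)$.*

**Remark:** If $\epsilon=0$ or $k\le m^{2/3}L^{1/3}$, then $\mathrm{OPT}(\mu)=\tilde\Theta(\Phi(\mu))$ on every instance. For $k=m$, $n=k^7$ and $\delta=c_0/n$, the optimal ratio is $\tilde\Theta(k^{1/4})$ when $\epsilon\in(0,1/3]$. By [9], it is only doubly logarithmic when $\epsilon=0$.

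## 5 ALGORITHM FOR THE Q-IU PROBLEM

Let $\epsilon>0$ and $Y=kL/(\rho\epsilon)$. Draw $n=\lceil(CY)^{10}\rceil$ arms, and run Algorithm 1 on them with $m=\lfloor\rho n-\sqrt{n\log(2/\delta)}\rfloor$. Here $m\ge k^2$, so $\kappa\le2$ and the polynomial loss disappears.

**Corollary 7 (Theoretical performance for Q-IU).** *This algorithm is $\delta$-correct. If $\delta\le(\rho\epsilon/k)^C$, its cost on every $\mathcal F$ supported in $[0,1]$ is at most $\mathrm{OPT}(\mathcal F)\,\mathrm{polylog}(Y)$.*

The proof is in Section 12.

## 6 CONCLUSION

We gave one algorithm for finding $k$ of the top $m$ arms, and showed that its competitive ratio is optimal up to logarithms. With a positive tolerance, advance knowledge of the means becomes polynomially valuable once $k$ passes $m^{2/3}\log^{1/3}(1/\delta)$. We have not determined the exact logarithmic factors, the optimal ratio for $n<m^7$, or the instance-wise complexity for $\delta$ well above $1/n$.

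# Supplementary Materials

## 7 TOOLS FOR THE LOWER BOUNDS

Fix an algorithm that takes at most $t$ samples, and let $\tau_i$ be the number taken from arm $i$. We view a sample as one time unit of a Brownian motion with drift $\mu_i$. This lets the analysis stop in the middle of a sample. The *transcript* consists of the observed paths and the algorithm's internal randomness.

Write $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use $\mathsf h^2\le\mathrm{KL}$ and
$$\big|\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_Qf}\big|\le\mathsf h(P,Q)\qquad(0\le f\le1).\tag{4}$$

**Lemma 8 (Cost of reaching an arm).** *If $\mu_i\in I$, then $\mathbb E\min(1,|I|^2\tau_i)\le20t/H(I)$.*

*Proof.* Call the left side $q$. Fix $j\ne i$, and put $d=\operatorname{diam}(I\cup\{\mu_j\})$. Stop when the total time on arms $i$ and $j$ reaches $1/(2d^2)$, or when the algorithm ends. Let $\sigma_i,\sigma_j$ be the times spent on them, with expectations $a_i,a_j$.

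Exchange the two means. Since the order of the arms is random, this exchanges $a_i$ and $a_j$. The KL divergence is at most $d^2(a_i+a_j)/2$. Applying (4) to $f=2d^2\sigma_i$ gives $\sqrt{a_i}\le\sqrt{a_j}+\frac12\sqrt{a_i+a_j}$, so $a_i\le9a_j$. Therefore
$$10\,\mathbb E\tau_j\ge a_i+a_j\ge\mathbb E\min\big(\tau_i,\tfrac1{2d^2}\big)\ge\frac q{2d^2}.$$
Also $\mathbb E\tau_i\ge q/|I|^2$. Sum over all arms. $\square$

**Lemma 9 (Cost of verifying arms).** *Let $\lambda\ge1$, $0<\alpha\le1$ and $F=F^\pm(x,j,\lambda)$. The probability that at least $j$ arms on that side of $x$ have $\tau_i\Delta_i^2\ge\alpha\lambda$ is at most $Ct/(\alpha F)$.*

*Proof.* We may assume $F<\infty$. Index the arms as in the definition of $F^\pm$. The event forces $t\ge\alpha\lambda V_j$, so we may also assume $\lambda V_j<F/8$. Let $j_0=\#\{i:R_i\le F/2\}$. Then $j_0<j$ and
$$\sum_{i>j_0}1/R_i<2(j-j_0)/F.$$

Put $\pi_i=\mathbb P(\tau_i\Delta_i^2\ge\alpha\lambda)$. Let $i'$ be the first index above $j_0$ with $H(I_{i'})<R_{i'}/2$, or $\infty$ if there is none. For $j_0<i<i'$, Lemma 8 gives $\pi_i\le40t/(\alpha R_i)$.

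If $i'<\infty$, then $\lambda V_{i'}>R_{i'}/2$ and $\lambda V_{j_0}<R_{i'}/4$. Hence $\lambda(i'-j_0)/\Delta_{i'}^2\ge R_{i'}/4$, and the sample limit gives
$$\sum_{i\ge i'}\pi_i\le\frac{t\Delta_{i'}^2}{\alpha\lambda}\le\frac{4t}\alpha\sum_{j_0<i\le i'}\frac1{R_i}.$$
In total, $\sum_{i>j_0}\pi_i\le88t(j-j_0)/(\alpha F)$. Apply Markov's inequality. $\square$

**Lemma 10 (Nearly uniform matchings).** *Let the entries of an $N\times N$ matrix lie in $[e^{-0.05},e^{0.04}]$. Draw a bijection from rows to columns with probability proportional to the product of its entries. Let $p_{ij}$ be the probability that row $i$ gets column $j$. Then $1/(2N)\le p_{ij}\le2/N$. If a column $a$ is replaced by another with entries in the same range, each $p_{ij}$ with $j\ne a$ is multiplied by a factor in $[1-1/N,1+1/N]$.*

*Proof.* Exchanging two columns in a bijection changes its weight by a factor at most $e^{0.18}<5/4$. This gives the first claim.

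For the second, use induction on $N$. The case $N=1$ is vacuous. The replacement reweights each bijection by a factor $f$ that depends only on the row matched to $a$. Its oscillation $\omega=\max f-\min f$ is at most $\frac14\min f$. The probability $p_{ij}$ is multiplied by $\mathbb E[f\mid i\to j]/\mathbb Ef$.

For $j'\notin\{a,j\}$, conditioning on $i\to j$ and on $i\to j'$ gives two matrices of size $N-1$. They differ in one column other than $a$. By induction, the two conditional expectations of $f$ differ by at most $\omega/(N-1)$. The remaining event $i\to a$ has probability at most $2/N$. So the relative change is at most $\frac14\big(\frac1{N-1}+\frac2N\big)\le\frac1N$. $\square$

We now show how to hide additional good arms. Take $G$ disjoint groups of arms, each with $v$ *high* and $v$ *low* members. Suppose their means lie in an interval of length $w$, and each member satisfies $\mathbb E\min(1,w^2\tau_i)\le q$. To *switch* a group, choose one of its low arms uniformly and apply one of three rules.

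* **(a)** Give it the mean of a uniformly chosen high arm of the group. Put $D=G(q/v+q^2)$.
* **(b)** Give it, and all high arms of the group, the smallest high mean of the group. If the high means within each group differ by at most $\gamma$, put $D=Gq/v+t\gamma^2$.
* **(c)** If the high means are themselves i.i.d. random variables, give it a fresh draw from their law. Put $D=Gq/v$.

Condition on the set of positions occupied by each group, and on the positions and means of ungrouped arms. Let $\Lambda_g$ be the likelihood ratio of the transcript for switching group $g$. The likelihood factors over positions, and the arrangements within different groups are independent. Hence switching a set $\Gamma$ of groups has likelihood ratio $\prod_{g\in\Gamma}\Lambda_g$. This remains true if the arrangement of an unswitched group is also revealed.

**Lemma 11 (Hidden switches).** *There is a constant $C_1$ such that the following holds. If $G,v\ge C_1$, $q\le1/C_1$ and $D\le G/C_1$, then with probability at least $0.99$, for every group $g_0$,*
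$$Z(g_0):=2^{-G}\sum_{\Gamma\not\ni g_0,\ |\Gamma|\ge G/8}\ \prod_{g\in\Gamma}\Lambda_g\ \ge\ ce^{-CD}.$$

*Proof.* **Step 1: opening positions.** Let the interval be $[y,y+w]$. For a grouped position with path $X$, observed for time $\tau$, put $\tilde X=X(\tau)-y\tau$. The position *opens* when first $w|\tilde X|=1/25$ or $w^2\tau=1/50$.

Until then, the likelihood of any mean $y+d$ in the interval, relative to $y$, is
$$e^{d\tilde X-d^2\tau/2}\in[e^{-0.05},e^{0.04}].$$
The same holds for averages of these likelihoods, as needed in (c). So if the arms at open positions are revealed, the posterior arrangement of the others is a matching as in Lemma 10.

If $w|\tilde X|$ reaches $1/25$ first, the centered Brownian part of $w\tilde X$ has size at least $1/50$. Optional stopping and Markov's inequality therefore show that arm $i$ opens with probability at most $C\,\mathbb E\min(1,w^2\tau_i)\le Cq$.

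**Step 2: few positions of a group open.** Put $N=2Gv$. Stop the experiment at the opening that would make the number of open positions exceed $C_2qN$, and do not count that opening. For large $C_2$, this early stop has probability at most $0.001$. Until the end of the proof, evaluate $\Lambda_g$ in this stopped experiment.

For this step only, condition on the union of the groups' positions rather than on each group's positions. By Lemma 10, each opening reveals any given arm with conditional probability at most $4/N$. So any $r$ given arms are all revealed with probability at most $(Cq)^r$. The number $O_g$ of open positions in group $g$ thus satisfies
$$\mathbb EO_g\le Cvq,\qquad\mathbb EO_g^2\le C(vq+v^2q^2),\qquad\mathbb P(O_g\ge v/2)\le4^v(Cq)^{v/2}\le q/v.\tag{5}$$

**Step 3: one group.** Let $P$ be the original law, and $Q$ the law with group $g$ switched. In (b), let $P'$ be the law in which the high means of $g$ are made equal but no low arm changes. In (a) and (c), let $P'=P$.

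When a position of $g$ opens, reveal its arm. In (a), the changed arm shows the name of the arm it copies. In (b) and (c), high arms and the changed arm show only the word "high" and their mean. Consider a history that is possible under $P'$ and has $O_g<v/2$, and fix a closed position.

Under (a), $Q$ mixes over the removed low arm $j$ and the copied high arm $j'$. The arm $j$ must be unrevealed. The posterior weight of $(j,j')$ is proportional to the permanent of the likelihood matrix with column $j$ replaced by that of $j'$. It has an extra factor $2$ if $j'$ has been revealed. All these permanents are within a factor $e^{0.09}$ of the original one, so each pair has weight $O(1/v^2)$.

Fix an unrevealed name. The pairs involving it have total weight $O(1/v)$, and they put it at our position with probability $O(1/v)$. For every other pair, the second part of Lemma 10 applies. Hence the name's probability under $Q$ is $1+O(1/v)$ times its probability under $P'$. Names already revealed have total probability $O(O_g/v^2)$ under $Q$.

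Under (b) and (c), each choice of the removed arm has weight $O(1/v)$. In the same way, the probability of each unrevealed low name and of "high" changes by a factor $1+O(1/v)$. No other outcome is possible. Given "high", the mean has the same conditional law under both measures.

It follows that the conditional drifts at a closed position differ by $O(w/v)$. At all other positions they agree. By Girsanov's theorem, sampling a closed position adds KL divergence at rate $O(w^2/v^2)$. Expanding the logarithm to second order, each reveal adds $O(1/v^2)$, plus $O(O_g/v^2)$ in (a). Until $O_g$ reaches $v/2$, the chain rule therefore gives
$$\mathrm{KL}(P'\|Q)\le\frac C{v^2}\,\mathbb E_{P'}\Big[\sum_{i\in g}\min(1,w^2\tau_i)+O_g+\mathbf 1_{(a)}O_g^2\Big].$$

The event $\{O_g\ge v/2\}$ contributes to $\mathsf h^2(P',Q)$ at most the sum of its two probabilities. By (4), $\mathsf h^2(P',Q)$ is at most three times the displayed bound plus $3P'(O_g\ge v/2)$.

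In (b), $\mathsf h^2(P,P')\le\gamma^2\sum_{i\in g}\mathbb E\tau_i$. The random variables in our bound are bounded by a constant in that case. So (4) lets us replace $\mathbb E_{P'}$ by $2\mathbb E_P$ at an additive cost of $C\mathsf h^2(P,P')$. Now use (5) and the triangle inequality, and forget the reveals. In all three cases,
$$\sum_g\mathbb E(\sqrt{\Lambda_g}-1)^2\le CD.\tag{6}$$

**Step 4: all groups.** Put $\tilde\Lambda_g=\min(\Lambda_g,2)$ and $\tilde Z=\prod_g(1+\tilde\Lambda_g)/2$. Then $\mathbb E\Lambda_g=1$ and $\mathbb E\tilde Z\le1$. For all $\Lambda\ge0$,
$$-\log\frac{1+\min(\Lambda,2)}2\le\frac{1-\Lambda}2+C(\sqrt\Lambda-1)^2.$$
By (6), the negative part of $\log\tilde Z$ has expectation at most $CD+1$. Also by (6), the expected number of groups with $\Lambda_g<1/2$ is at most $CD$. So with probability at least $0.99$, there is no early stop, $\tilde Z\ge ce^{-CD}$, and at least $0.9G$ groups have $\Lambda_g\ge1/2$.

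On this event, include each $g\ne g_0$ in a random set independently with probability $\tilde\Lambda_g/(1+\tilde\Lambda_g)$. The set has size at least $G/8$ with probability at least $1/2$. Expanding this probability gives $Z(g_0)\ge\tilde Z/6$. $\square$

## 8 PROOF OF THEOREM 1

Fix a finite $T$ with $0<T<\Phi$. Let $x$ be the largest threshold with $F(x)\le T$. It exists because the sum defining $F(x)$ is continuous and nonincreasing in $x$, and runs from $n$ to $0$. Also $F(x)>T/2$, since otherwise continuity would allow a larger $x$.

By (2), $K(z,M)>T$ for both *pairs* $(z,M)=(x+\epsilon,m)$ and $(z,M)=(x,m+1)$. If $\epsilon=0$, we use only the second pair.

Choose a large constant $A$, then a small $c_1$, then a much smaller $c_2$. Put
$$\ell=\log(2n),\quad\gamma=A\sqrt{L/T},\quad\eta=c_1L/\ell^3,\quad\theta=c_2/\ell^4,\quad T'=T/(A\ell).$$
We assume $t\le\theta T/\kappa$ and derive a contradiction. Note that $t\gamma^2\le\eta$.

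### 8.1 Raising arms for one pair

Fix a pair $(z,M)$, and let $e_i=\tau_i(z-\mu_i)_+^2$. Call an integer $s\in[1,M]$ *cheap* if $y_s<z$ and $(L/s)H(y_s,z)\le T/A$. From now on, $s$ is the largest cheap integer, or $0$ if there is none. Lemma 8 gives
$$\mathbb E\sum_{i\le M-s}\min(1,e_i)\le\sum_{s<s'\le M}\frac{20A\theta L}{s'}\le\frac\eta{100}.$$
So with probability at least $0.99$,
$$\sum_{i\le M-s}\min(1,e_i)<\eta.\tag{7}$$

**Case 1: $s=0$.** We have $F^-(z,n-M+j,L/j)>T$ for all $j\le\min(M,L)$. Apply Lemma 9 with $\alpha=\eta/L$ to each such $j$ that is a power of two. With probability at least $0.99$, for every $j\le\min(M,L)$, the $(M-j+1)$-th smallest of $e_1,\dots,e_n$ is then below $2\eta/j$.

Start with the arms $i\le M$ that have $e_i<1$. By (7), fewer than $\eta$ of the top $M$ arms are missing. Complete this set to a set $\mathcal A$ of size $M$ by adding arms with the smallest $e_i$. Then
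$$\sum_{i\in\mathcal A}e_i\le\eta+\sum_{j\le M}\frac{2\eta}j\le\bar e:=5\ell\eta.$$
We will raise to $z$ all members of $\mathcal A$ that are below $z$.

**Preparation for $s\ge1$.** Since $K_2(s)>T$, some admissible $u$ satisfies
$$\min(1,uL/s^2)\,H(W_u)>T.$$
Also $H(W_u)\le H(y_s,z)\le Ts/(AL)$. Hence $s>AL$ and $u>As$.

Put $w=|W_u|$ and $J=\#\{i\le M:\mu_i\le z+w\}$, so that $J>u$. Divide the ranks $M-J+1,\dots,M$ into three consecutive blocks. The top and middle blocks have $\lfloor J/3\rfloor$ arms each.

**Claim 1.** *Every mean in the middle block is at least $z-\gamma$.*

*Proof.* The smallest is $y_{s'}$ for some $s'>J/3>s$. Suppose $y_{s'}<z-\gamma$. Since $s'$ is not cheap, $H(y_{s'},z)>TJ/(3AL)$.

On the other hand, the $J$ arms in the blocks contribute at most $J/\gamma^2=TJ/(A^2L)$ to this sum. Every other arm has rank above $M$ or mean above $z+w$. Its term is therefore at most four times its term in $H(y_s,z)$. These arms contribute at most $4Ts/(AL)\le4TJ/(A^2L)$. This is a contradiction for $A>15$. $\square$

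Let $i^*$ be the last rank of the top block. Put
$$\sigma=\mu_{i^*}-z,\qquad W=[\mu_{M+u},\max(z,\mu_{i^*})],\qquad\bar s=\max(s,\sqrt{uL})<u/A.$$
Both $W$ and $W_u$ lie in $[z-w,z+w]$. By (1),
$$H(W)\ge H(z-w,z+w)\ge\frac{H(W_u)}4>\frac{T\bar s^2}{4uL}\ge\frac T4.\tag{8}$$

In Cases 2 and 3 we apply Lemma 11 on $W$ with
$$G=\lceil24\bar s\rceil,\qquad v=\lfloor u/(8G)\rfloor,\qquad q=20t/H(W).$$
High arms come from the middle block, and low arms from the ranks $M+1,\dots,M+u$. Lemma 8 justifies this $q$. For large $A$, both $G$ and $v$ exceed $C_1$. By (8), $q\le80\theta$ and $Gq/v\le C\theta L$.

**Case 2: $s\ge1$ and $\sigma\le\gamma\sqrt J$.** By Claim 1, the middle block has width at most $2\gamma\sqrt J$. Cut it into consecutive runs of $v$ arms. There are at least $J/(4v)\ge2G$ runs. At least half have width at most $16\gamma v/\sqrt J$, which is at most $\gamma$ because $v\le\sqrt u/192$. Use $G$ such runs as the high arms of the groups, with rule (b). Then $D\le C\theta L+A^2\theta L\le\eta$.

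**Case 3: $s\ge1$, $\sigma>\gamma\sqrt J$, $z>x$ and $H(W)>Tm/(Ak)$.** Here $M=m$. Form the groups arbitrarily and use rule (a). We have both $q\le20A(t/T)k/m$ and $q\le80(t/T)uL/\bar s^2$. Use these bounds with exponents $3/2$ and $1/2$, and recall that $u\le m$. This gives
$$Gq^2\le CA^{3/2}\Big(\frac tT\Big)^2\frac{k^{3/2}L^{1/2}}m\le CA^{3/2}\theta^2L.$$
Again $D\le\eta$. This is the only place where $\kappa$ is used.

In Cases 2 and 3, we will raise to $z$ the arms $i\le M-s$ with $\mu_i<z-\gamma$ and $e_i<1$. These arms are ungrouped. By (7), their $e_i$ sum to less than $\eta$, and fewer than $\eta$ arms are omitted for having $e_i\ge1$. After switching at least $G/8\ge3s$ groups, at least $M-s-\eta+3s\ge M+1$ arms have mean at least $z-\gamma$.

**Case 4: all remaining possibilities.** Here $s\ge1$ and $\sigma>\gamma\sqrt J$, and either $z=x$ or $H(W)\le Tm/(Ak)$. We raise no arms. Instead we move the threshold down to $x'=x-w'$, where $w'=z-\mu_{M+1}\in(0,w]$.

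**Claim 2.** $F(x')>T'$.

*Proof.* Write $R_i(x)$ for the costs in the definition of $F(x)$. Let $j_0=\#\{i:R_i(x)\le T/4\}$ and $k'=k-j_0$. Since $F(x)>T/2$,
$$k'\ge1,\qquad\sum_{i>j_0}T/R_i(x)<4k'.\tag{9}$$

Fix $i\le i^*$. Call the ranks $M-J+1,\dots,M+u$ *central*. They contribute at most $(2+L)J/\sigma^2\le3T/A^2$ to $R_i(x)$. Every other term involves a distance of at least $w'$, which at most doubles when $x$ moves to $x'$. Thus $R_i(x)\le4R_i(x')+3T/A^2$, and (9) gives
$$\sum_{j_0<i\le i^*}T'/R_i(x')\le32k'T'/T.\tag{10}$$
It remains to bound the terms with $i>i^*$.

Suppose $z=x$. By (8), every arm of the top block has $R_i(x)>T/4$, so it appears in (10). Since $x'=\mu_{M+1}$, at most $3\lfloor J/3\rfloor$ further arms lie above $x'$. As $R_i$ is nondecreasing, they contribute at most $96k'T'/T$.

Suppose instead that $z>x$ and $H(W)\le Tm/(Ak)$. Then $M=m$, and (8) gives $k<4m/A$. Since $i^*\ge m/4$, we have $i^*-j_0\ge m/8$. By (9), $R_{i^*}(x)\ge Tm/(32k')$.

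Now bound $R_{i^*}(x)$ from above, with $d=\mu_{i^*}-x'$. Central ranks contribute at most $3T/A^2$. Ranks beyond $M+u$ contribute at most $H(W)\le Tm/(Ak')$. Each rank $j\le M-J$ has $\mu_j-x\ge\max(w',\mu_{i^*}-x)\ge d/2$, so these ranks contribute at most $8Lm/d^2$. For large $A$, it follows that $Td^2\le512k'L$.

For $i>i^*$ we have $R_i(x')\ge L(i-i^*)/d^2$. These arms therefore contribute at most $1024\ell k'T'/T$.

In either case, $\sum_i\min(1,T'/R_i(x'))\le j_0+Ck'/A<k$. $\square$

### 8.2 Lowering a returned arm

Let $\underline x$ be the minimum of $x$ and the values $x'$ from pairs in Case 4. Then $F(\underline x)>T'$. For either pair, the changes above leave at least $M$ arms with mean at least $z-(x-\underline x)-\gamma$. Outside Case 1 they leave at least $M+1$.

Apply Lemma 9 with $\lambda=L$ and $\alpha=\eta/L$. With probability at least $0.99$, every set of $k$ arms contains an arm $a$ with $\tau_a(\mu_a-\underline x)_+^2<\eta$. Choose such an arm in the returned set $S$.

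* If $\tau_a\epsilon^2\le4\bar e$, use the pair $(x,m+1)$. At least $m$ arms other than $a$ end with mean at least $\underline x-\gamma$. Give $a$ the mean $\min(\mu_a,\underline x-\epsilon-2\gamma)$.
* Otherwise use the pair $(x+\epsilon,m)$. In Case 1 we have $a\notin\mathcal A$. Indeed, $\epsilon\le(x+\epsilon-\mu_a)_++(\mu_a-x)_+$, so $a\in\mathcal A$ would give $\tau_a\epsilon^2\le2\bar e+2\eta\le4\bar e$. Hence in every case at least $m$ arms other than $a$ end with mean at least $\underline x+\epsilon-\gamma$. Give $a$ the mean $\min(\mu_a,\underline x-2\gamma)$.

We never raise $a$ or switch its group. Either way, $a$ is a wrong answer in the modified instance.

### 8.3 The change of measure

A *modification* $\omega$ specifies a pair, an arm $a$, and a set of raised arms. Let $\Omega$ be the family of modifications that Section 8.2 can produce. Each makes $a$ wrong, provided in Cases 2 and 3 that at least $G/8$ groups not containing $a$ are switched. Given the pair and $a$, the raised set differs from a fixed set in at most $2\eta$ elements. So $|\Omega|\le2n(n+1)^{2\eta}$.

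Let $d_i$ be the mean shifts prescribed by $\omega$, and put $Q_\omega=\sum_i\tau_id_i^2$. The likelihood ratio for these shifts is $\Lambda_\omega=e^{N_\omega-Q_\omega/2}$, where $N_\omega$ is a continuous martingale with quadratic variation $Q_\omega$. The modification chosen in Section 8.2 has $Q_\omega\le C\ell\eta$.

Apply the exponential martingale inequality and a union bound. With probability at least $0.99$, every $\omega$ with $Q_\omega\le C\ell\eta$ satisfies
$$N_\omega\ge-C\sqrt{\ell\eta\log(100|\Omega|)}\ge-C(1+\ell^2\eta).$$

In Cases 2 and 3, let $Z_\omega=Z(g_0)$, where $g_0$ is the group of $a$, or any group if $a$ is ungrouped. Otherwise let $Z_\omega=1$. Correctness on the modified instances gives
$$\mathbb E\big[\mathbf 1\{a\in S\}\Lambda_\omega Z_\omega\big]\le\delta\qquad\text{for each }\omega\in\Omega.$$

With probability at least $1/2$, the algorithm answers and all the events above hold, including that of Lemma 11 for both pairs. Summing over $\Omega$ yields
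$$\delta\ge\frac cn\,e^{-C\ell^2\eta}\ge\frac cn\,e^{-L/(2\ell)},$$
where the last step uses that $c_1$ is small. Hence $L\le\log n+C$. This contradicts $\delta\le c_0/n$ when $c_0$ is small. So $t>\theta T/\kappa$, and we let $T\uparrow\Phi$. $\square$

## 9 PROOF OF THEOREM 2

We may assume that $\kappa$ exceeds a large constant, since the cost is always at least $\mathrm{OPT}$. Then $k/L$ is large. Put $s=\lceil m\sqrt{L/k}\rceil$, so that $s/L$ and $m/s$ are both large.

Give $m-s$ arms independent uniform means in $[2\epsilon,3\epsilon]$, and give the others mean zero. Call the instance *spaced* if its nonzero means are at least $g=\epsilon/(100m^2)$ apart. This holds with probability at least $0.99$.

**Claim 3.** *Every spaced instance has $\mathrm{OPT}\le Cpn/\epsilon^2$, where $p=\sqrt{8\log(4/\delta)/s}\le1$.*

*Proof.* The tailored algorithm stores the list of nonzero means. Put $N=\lceil Cg^{-2}\log(n/\delta)\rceil$.

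1. Select each arm independently with probability $p$.
2. Sample each selected arm up to $N$ times. Discard it as soon as the running sum of (reward $-\,\epsilon/4$) falls to $-2/\epsilon$.
3. Estimate each survivor from $N$ new samples. Check that the estimates are within $g/4$ of distinct members of the list.
4. Estimate any $k$ arms from $N$ new samples each. Check that these estimates exceed $-\epsilon/4$.
5. If both checks pass, return those $k$ arms. Otherwise sample every arm $C\epsilon^{-2}\log(n/\delta)$ times and return the empirical top $k$.

*Correctness:* The fallback errs with probability at most $\delta/4$. Except with probability $\delta/(4n)$, all estimates in steps 3 and 4 are accurate to $g/8$. If fewer than $m$ means exceed $\epsilon/2$, arms that pass step 4 are then a correct answer.

Otherwise, take $m$ arms above $\epsilon/2$ and assign each to its nearest list member. The list has $m-s$ members, so there are at least $s/2$ disjoint pairs with equal assignments. Each of these arms is independently selected and survives with probability at least $p(1-e^{-1})\ge p/2$. Thus both arms of some pair survive, except with probability $e^{-p^2s/8}=\delta/4$. An accurate estimate can match only the nearest list member, so step 3 then fails.

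*Cost:* On the stored instance, a selected zero arm takes $O(\epsilon^{-2})$ samples in expectation and survives with probability at most $\delta/n^2$. The fallback has probability at most $2\delta/n$. The cost is therefore $O(pn/\epsilon^2+mN)$. The first term dominates, because $p\ge m^{-1/2}$, $L\le m$ and $n\ge m^7$. $\square$

**Claim 4.** *Every $\delta$-correct algorithm has cost at least $ckn/(m\epsilon^2)$ on some spaced instance.*

*Proof.* Let $t=\theta kn/(m\epsilon^2)$, with $\theta$ a small constant. Suppose the cost is at most $t/100$ on every spaced instance. Truncate the algorithm at $t$ samples. On the random instance, it answers with probability at least $0.98$.

We have $H(0,3\epsilon)=n/(9\epsilon^2)$. So Lemma 8 lets us take $w=3\epsilon$ and $q=180\theta k/m$ for all arms. Form $G=8s$ groups, each with $v=\lfloor(m-s)/G\rfloor$ nonzero arms as high members and $v$ zero arms as low members. The grouping is fixed before the means are drawn. Lemma 11(c) applies with $D=Gq/v\le C\theta L$.

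Call an arm *special* if it is nonzero or grouped. There are at most $2m$ special arms. Apply the opening rule from the proof of Lemma 11 to all $n$ positions. The expected number of open positions is at most $Cqn$, and that of open special arms is at most $C\theta k$. With probability at least $0.98$, these numbers are below $n/2$ and $k$, respectively.

In that event, Lemma 10 shows that each closed position holds a special arm with conditional probability at most $8m/n$. So the probability that some returned closed position is special is at most $8km/n\le0.01$. Consequently, the event $\mathcal E$ that the answer contains an ungrouped zero arm has probability at least $0.9$.

After at least $G/8=s$ switches, at least $m$ means are $2\epsilon$ or more, and $\mathcal E$ is an error. Hence
$$\delta\ge\mathbb E[\mathbf 1_{\mathcal E}Z(g_0)]\ge ce^{-C\theta L}.$$
This is impossible when $\theta$ and $c_0$ are small. $\square$

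The ratio of the two bounds is at least $ck/(mp)\ge ck^{3/4}/(m^{1/2}L^{1/4})$. This proves the theorem. $\square$

## 10 PROOF OF LEMMA 3

A chosen arm that is not strictly on the required side passes its final check with probability at most $e^{-\lambda-b}$. The checks are independent and all must pass. This gives the first statement.

We next record some properties of Survey. Call an arm *accurate* if, in every round $r$, its average is within $2^{-r}/2$ of its mean. Arms are independently inaccurate, each with probability at most $e^{-b-4}/n$. An accurate arm at distance $\Delta$ from $z$ behaves as follows.

* If it leaves in round $r$, it leaves on its true side, and $\Delta>2^{-r}/2$.
* It has left by round $r$ if $\Delta\ge2\cdot2^{-r}$.
* If it enters round $r\ge1$, then $\Delta\le3\cdot2^{-r}$.

Now assume $\mu\in[0,1]^n$ and $z\in[-1,2]$. All distances are at most $2$, so the last property also holds for $r=0$. Put
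$$H_r=H(z-2^{-r},z+2^{-r}),\qquad p_r=\min(1,b^4T/H_r).$$
If all arms are accurate, bringing all of them through round $r$ costs at most $CbH_r$. Apply Markov's inequality to the priorities. With probability at least $1-Cb^{-3}$,
$$\text{all arms are accurate, and for each $r$ all arms of priority at most $p_r$ are brought through round $r$.}\tag{11}$$

Suppose $F^\pm(z,j,\lambda)\le T$. Let $\mathcal J$ consist of the listed arms with $R_i\le2nT$ and priority at most $b^3T/R_i$. For such an arm, take $r$ with $2\cdot2^{-r}\le\Delta_i<4\cdot2^{-r}$. This round exists because $\Delta_i^{-2}\le2nT$. By (1), $H_r\le CR_i$. So under (11), every member of $\mathcal J$ is seen to leave on the required side.

Arms with $R_i>2nT$ contribute at most $1/2$ to the sum defining $F^\pm$. Let $j_0$ be the number of arms that belong to $\mathcal J$ with certainty. If $j_0<j$, the inclusion probabilities of the other arms sum to at least $b^3(j-j_0-1/2)$. By the Chernoff bound, $|\mathcal J|\ge j$ except with probability $e^{-b}$.

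Under (11), checking the chosen arms then costs at most $C(\lambda+b)\sum_{i\in\mathcal J}\Delta_i^{-2}$. Since $R_i\ge(1+\lambda)V_i$, the expectation of this quantity is at most
$$Cb^4T\sum_{i:\,R_i\le2nT}\frac{\Delta_i^{-2}}{V_i}\le Cb^5T.$$
Here we used that these $V_i$ lie in $[1/4,2nT]$. So the limit $B$ is exceeded with probability at most $Cb^{-4}$. Finally, each accurate chosen arm fails its check with probability at most $e^{-b}$. The total failure probability is at most $b^{-2}$. $\square$

## 11 PROOF OF LEMMA 4

*Wrong acceptance.* Suppose at least $M$ means exceed $z$. Any $n-M+s$ arms include at least $s$ of them. By Lemma 3, each call of Find succeeds with probability at most $\delta e^{-b}$.

The priorities are independent of the sets $D_r^\pm,D_r^0$. By Bernstein's inequality, the true sizes satisfy (3) for all $r$ and $p$, except with probability $Cb^2e^{-b}\delta$. Also, the probability of at least $\lceil L/4\rceil$ inaccurate arms is at most $(e^{-b-4})^{\lceil L/4\rceil}\le\delta e^{-b}$. Outside these events, the true array is compatible and has $\sum_rd_r^-<n-M+L/4$. So the test rejects.

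*Acceptance.* Suppose $K(z,M)\le T/4$. For $s\le L$,
$$K_1(s)\le(1+L/s)H(y_s,z)\le2K_2(s).$$
Rounding $s$ down to a power of two at most doubles $K_1(s)$. So if $K$ is attained at some $s\le L$, Lemma 3 finishes the proof.

Otherwise $K_2(s)\le T/4$ for some $s>L$. Assume (11), and assume that the true sizes satisfy (3). Choose $r^*$ with $2\cdot2^{-r^*}\le z-y_s<4\cdot2^{-r^*}$. This round exists because $(z-y_s)^{-2}\le nT$.

Label an arm $1$ if it leaves low by round $r^*$, and $0$ otherwise. All ranks beyond $M-s$ have label $1$. So the number of arms with label $1$ is $n-M+\hat s$ for some $\hat s\ge s$.

Let $\chi_r$ be a majority label in $D_r^0$, where $D_{-1}^0$ is the set of all arms and $\chi_{r^*}=0$. Let $N_r$ be the number of arms in $D_{r-1}^0$ whose label differs from $\chi_{r-1}$. Every array considered by the test satisfies
$$\sum_{r\le r^*}d_r^-=\chi_{-1}n+\sum_{r\le r^*}\Big[(1-\chi_{r-1})d_r^--\chi_{r-1}d_r^++(\chi_r-\chi_{r-1})d_r^0\Big].\tag{12}$$
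Each set with a nonzero coefficient in round $r$ has true size at most $2N_r$. Indeed, at least half of its members have the label opposite to $\chi_{r-1}$.

We claim that for $r\le r^*$,
$$p_r\ge\min\big(1,\ cb^4L(N_r+\hat s)/\hat s^2\big).\tag{13}$$
If $N_r<2\hat s$, this follows from $H_r\le CH(y_s,z)\le CTs/L$. Otherwise put $u=N_r-\hat s\ge\max(s,N_r/2)$. The set $D_{r-1}^0$ has at least $N_r$ arms of each label, and only $\hat s$ arms of rank at most $M$ have label $1$. So it contains an arm of rank at least $M+u$ and an arm of rank at most $M-u$. Hence $W_u\subset[z-3\cdot2^{-r},z+3\cdot2^{-r}]$ and $H_r\le9H(W_u)$. Now $K_2(s)\le T/4$ gives (13).

Use the largest dyadic $p\le p_r$, which is at least $1/n$. By (3), any compatible size differs from the true size $d$ by at most $C(\sqrt{da}+a)$. For the sets appearing in (12), this is at most $C\hat sb^{-3/2}$, by (13) and $L+b\le2bL$. There are at most $b$ such sets, so the total error is at most $\hat s/4$. Every compatible array therefore has
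$$\sum_rd_r^-\ge n-M+\tfrac34\hat s>n-M+L/4,$$
and Count accepts. $\square$

## 12 PROOF OF COROLLARY 7

By Hoeffding's inequality, with probability at least $1-\delta/2$, at least $m$ of the drawn means are at least $\lambda_\rho$. Correctness follows from Theorem 5.

Let $\nu$ be the vector of drawn means. In (2), take $s=\lceil m/2\rceil$ and $x=y_s-\epsilon/2$. Using $F(x)\le kR_j/j$ with $j=m-s+1$, and using $K_2(s)$, we get $\Phi(\nu)\le CkL/(\rho\epsilon^2)\le CY^2$ for every $\nu$. So we may assume $\mathrm{OPT}(\mathcal F)<Y^2/200$.

Take a nearly optimal Q-IU algorithm, and let $t\le Y^2$ be $100$ times its cost on $\mathcal F$. Truncate it at $t$ samples. We may assume it draws an arm only when first sampling or returning it. It then draws at most $t+k$ arms.

Turn it into an algorithm for $n$ arms as follows. Put $\zeta=2(\rho-m/n)$. When it requests an arm, give up with probability $\zeta$, and otherwise supply a uniformly chosen arm. Also give up if an arm is chosen twice.

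Until it gives up, this simulates a reservoir with weight $1-\zeta$ on the empirical distribution of $\nu$ and weight $\zeta$ on $\max\nu$. That reservoir has mass at least $\rho$ at or above the $m$-th largest entry of $\nu$. So the new algorithm is $\delta$-correct for Q-FU.

For $\nu$ drawn from $\mathcal F^n$, the simulation can be coupled with the original run, except with probability $(t+k)\zeta+(t+k)^2/n\le0.01$. Its probability $\pi(\nu)$ of answering therefore has mean at least $0.98$. Changing one entry of $\nu$ changes $\pi(\nu)$ by at most $(t+k)/n$. By the Efron–Stein and Chebyshev inequalities, $\pi(\nu)\ge0.9$ except with probability $C(t+k)^2/n\le Y^{-2}$.

The assumption on $\delta$ implies $\delta\le c_0/n$, and we have $\kappa\le2$. So Theorem 1 gives $\Phi(\nu)\le Ct\log^4(2n)$ whenever $\pi(\nu)\ge0.9$. The remaining $\nu$ add only a constant to $\mathbb E\Phi(\nu)$, which is absorbed because $\Phi\ge1/4$. Theorem 5 now gives the stated cost. $\square$
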